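# Learning a Fixed-Step Method That Beats the Worst-Case Bound Is NP-Hard in Smooth Convex Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the computational cost of learning the coefficients of a $K$-step first-order method. On $L$-smooth convex functions with initial distance $R$, the optimized gradient method has error at most $LR^2/K^2$ without using any data. We prove that this is the asymptotically exact threshold for efficient learning, in the worst case over training instances. For every $\delta>0$ and all large $K$, given one explicit training instance, it is NP-hard to tell whether four gradient steps reach the exact minimizer or every $K$-step span method has error at least $(1-\delta)LR^2/K^2$. One of the four steps is exponentially long. When $K$ is part of the input, the same gap holds with $K^\delta$ steps of size at most $K^\delta/L$. For full-memory methods with a polynomially large coefficient box, the hardness extends to Wasserstein distributionally robust learning at every fixed radius. We also prove an unconditional exponential lower bound for training from local information, and a similar gap for logistic regression with offsets and polynomially bounded coefficients. Finally, even on a quadratic, deciding whether a zero-loss step-size schedule can be worst-case optimal for the distance loss is weakly NP-hard.

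## 1 Introduction

Many applications in estimation and control solve a stream of similar convex problems with a small iteration budget. First-order methods suit this setting because their iterations are cheap. Their accuracy after a few iterations, however, depends strongly on the step sizes and momentum coefficients.

Worst-case analysis chooses these coefficients for a whole function class. The performance estimation problem (PEP) computes the worst case of a given method [1, 2]. For smooth convex minimization it led to the optimized gradient method (OGM) [3], which is exactly minimax optimal in high dimension [4]. This design makes no use of the instances that actually occur.

Learning to optimize (L2O) instead minimizes the error on training instances [5]. Ranjan, Park, and Stellato [6] connect the two approaches through distributionally robust L2O (DR-L2O). They show that a global minimizer of their objective competes with both the best empirical schedule and the best worst-case schedule. The objective is nonconvex, so for the parameters that training returns, these comparisons acquire an additive optimality gap. Whether an efficient learner can keep that gap small is left open.

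In this work, we show that no efficient learner can do so on all smooth convex instances, unless P = NP. The obstacle appears with a single training instance whose solution is known, so more samples do not remove it. Our contributions are as follows.

1. **A sharp hardness threshold.** Beating $LR^2/K^2$ by any constant factor is NP-hard for large $K$, even when four gradient steps of unrestricted size solve the instance exactly (Theorem 1). A second version uses $K^\delta$ steps of size at most $K^\delta/L$. The good schedule is plain gradient descent, while the lower bound covers all span methods. The result therefore applies to every parametrization between these two.

2. **Robust objectives and gradient-based training.** With full memory and a polynomially large box, DR-L2O is hard at every fixed radius (Theorem 2). Without any complexity assumption, a learner that sees only local information about the instance can need $2^{\Omega(K)}$ queries (Theorem 3).

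3. **Standard problem families.** For logistic regression with offsets and polynomially bounded coefficients, the threshold persists up to a factor $O(\log K)$ (Theorem 4). For gradient descent on quadratics with the distance loss, combining zero training loss with worst-case optimality is weakly NP-hard (Theorem 5).

Appendix A discusses earlier work and the origins of the tools we use.

## 2 First-order algorithms and the learning problems

An *instance* $z=(f,x^0)$ consists of a convex function $f:\mathbf R^d\to\mathbf R$ and an initial point. It comes with a designated minimizer $x^\star$, and we write $f^\star=f(x^\star)$.

### 2.1 First-order algorithms

We use the model of [6].

**Assumption 1 (Span methods).** A $K$-step method with parameter $\theta=(\theta^k_i)$ generates

$$x^{k+1}=x^k-\sum_{i=0}^k\theta^k_i g^i,\qquad g^i=\nabla f(x^i),\qquad k=0,\dots,K-1 .$$

We write $\Theta_B$ for the box $|\theta^k_i|\le B$. *Gradient descent* is the case $x^{k+1}=x^k-\tau_kg^k$. A shorter schedule is padded with zero steps. Heavy-ball and fast gradient methods also satisfy Assumption 1, once their query points and output are listed as the iterates.

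**Assumption 2 (Instances).** The function $f$ is $L$-smooth and $\|x^0-x^\star\|\le R$. Except in Section 4.1, we normalize $L=R=1$.

### 2.2 Learning problems

The loss is $\ell(\theta,z)=f(x^K)-f^\star$, except in Section 4.2. Let $\mathcal R(\theta)$ be its average over the training instances. Let $\mathcal W(\theta)$ be its supremum over all instances, in any dimension. OGM satisfies [3]

$$\mathcal W(\theta_{\rm OGM})\le \frac1{(K+1)(K+1+\sqrt2)}\le\frac1{K^2}. \tag{1}$$

The *lift* of a run is the pair $Z=(G,F)$. Here $G$ is the Gram matrix of $x^0-x^\star,g^0,\dots,g^K$, and $F_k=f(x^k)-f^\star$. Let $\Xi^\theta$ be the set of lifts of all instances, with the norm $\|Z\|^2=\|G\|_F^2+\|F\|^2$.

The *robust risk* $\mathcal R_\varepsilon(\theta)$ is the supremum of $\mathbf E F_K$ over distributions on $\Xi^\theta$ within $1$-Wasserstein distance $\varepsilon$ of the empirical distribution of lifts [6, 7]. For one training instance with lift $\widehat Z$, it is

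$$\mathcal R_\varepsilon(\theta)=\sup\{\mathbf E F_K \mid Z\in\Xi^\theta \text{ almost surely},\ \mathbf E\|Z-\widehat Z\|\le\varepsilon\}. \tag{2}$$

The L2O problem minimizes $\mathcal R$ over $\theta$, and the DR-L2O problem minimizes $\mathcal R_\varepsilon$. The definitions give $\mathcal R\le\mathcal R_\varepsilon\le\min\{\mathcal R+\varepsilon,\mathcal W\}$.

### 2.3 Computational model

A *polyhedral instance* is given by rational $x^0$, $x^\star$, $E$, and $b$. They define

$$h(x)=\min\{r\mid E(x,r,w)\le b\text{ for some }w\},\qquad f(x)=\min_p\Big\{h(p)+\tfrac12\|x-p\|^2\Big\}.$$

The Moreau envelope $f$ is convex, $1$-smooth, and piecewise quadratic. It has the same minimizers and minimum value as $h$, and

$$\nabla f(x)=g\iff g\in\partial h(x-g). \tag{3}$$

Values and gradients of $f$ are computable in polynomial time by convex quadratic programming [8]. When $K$ is part of the input, it is written in unary.

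## 3 Hardness of learning on smooth convex functions

All proofs for this section are in Appendix B.

### 3.1 Empirical risk

**Theorem 1.** Fix $\delta\in(0,1/2)$. Call an instance *locked* if

$$\ell(\theta,z)\ge(1-\delta)/K^2\quad\text{for every real parameter }\theta .$$

**(a)** There is $K_0(\delta)$ such that, for each fixed $K\ge K_0$, it is NP-hard to distinguish locked polyhedral instances from those on which gradient descent reaches $x^\star$ in four positive steps.

**(b)** If $K$ is part of the input, it is NP-hard to distinguish locked polyhedral instances from those on which gradient descent reaches $x^\star$ in at most $K^\delta$ steps, the first in $(0,K^\delta]$ and the others in $(0,2]$.

By (1), the factor $1-\delta$ cannot be replaced by $1$. The corresponding search problem is hard as well.

**Corollary 1.** Unless P = NP, no polynomial-time learner returns a parameter of loss at most $(1-2\delta)/K^2$ on every instance that has a zero-loss schedule of the kind in (a). The same holds for (b).

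**Remark 1 (Long steps).** The first step in (a) has polynomially many bits but exponential size. Some such feature is necessary, since grid search handles a fixed number of polynomially bounded steps. Hardness does not otherwise depend on long steps. Starting the instances of (b) after their first step gives a zero-loss schedule with all steps in $(0,2]$. The locked case then has loss at least $R^2K^{-2-\delta}$, where $R$ is the new initial distance.

### 3.2 Distributionally robust risk

One might hope that the hard-to-find schedules are fragile, so that a robust objective would ignore them. The next result rules this out.

**Theorem 2.** Fix $\delta\in(0,1/2)$ and let $B\ge K$. Each unlocked instance produced by the reduction for Theorem 1(b) admits $\theta\in\Theta_B$ with

$$\mathcal R(\theta)=0,\qquad \mathcal W(\theta)\le K^{\delta-2},\qquad \mathcal R_\varepsilon(\theta)\le\varepsilon\min\Big\{K^{\delta-2},\frac{K^2}{\sqrt B}\Big\}\quad\text{for all }\varepsilon\ge0 .$$

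Consequently, fix any radius $\varepsilon\ge0$ and any integer $r\ge3$, and set $B=K^{2r+5}$. It is NP-hard to distinguish

$$\inf_{\theta\in\Theta_B}\mathcal R_\varepsilon(\theta)\le K^{-r}\qquad\text{from}\qquad \inf_{\theta\in\Theta_B}\mathcal R_\varepsilon(\theta)\ge(1-\delta)/K^2 .$$

The optimality gap of a polynomial-time learner can therefore be almost the whole worst-case bound, unless P = NP. Theorem 2 is consistent with the large-radius limit in [6], where DR-L2O becomes the worst-case design problem. That limit holds the box and the horizon fixed.

### 3.3 Training from local information

A *local oracle* answers a query $x$ with information determined by $f$ on an arbitrarily small neighborhood of $x$. This includes the value and all derivatives that exist. Unrolling a method and backpropagating through it, as in [6], uses $K+1$ local queries per instance and training iteration.

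**Theorem 3.** Fix $\delta\in(0,1/2)$ and $K\ge K_0(\delta)$. There is a finite family of polyhedral instances with common $x^0$, $x^\star$, and $f^\star$ such that the following hold.

1. Each member is solved exactly by at most $K$ gradient steps of size $O_\delta(K^2)$.
2. Let a member be drawn uniformly. Any randomized learner that knows the family and makes at most $Q$ local queries outputs a parameter of loss below $(1-\delta)/K^2$ with probability at most $4(Q+K)2^{-K/2}$.

## 4 Hardness on standard problem families

All proofs for this section are in Appendix C.

### 4.1 Logistic regression

Let $\phi(s)=\log(1+e^s)$. We consider unregularized logistic regression with offsets,

$$f(x)=\sum_{i}\phi(a_i^Tx+c_i),$$

where the rational data $(a_i,c_i)$ are listed explicitly and the labels are absorbed into their signs. The input also contains $x^0$, $K$, and a valid distance bound $R\ge1$. Our instances have $L=2$.

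**Theorem 4.** For every integer $p\ge1$ there is $c>0$ such that it is NP-hard to distinguish the following cases for one such instance.

1. Gradient descent with $K$ steps in $[0,6]$ attains loss at most $K^{-p}$.
2. Every $\theta\in\Theta_{K^p}$ has loss at least $cLR^2/(K^2\log K)$.

In particular, the theorem covers fast gradient methods with momentum coefficients in $[0,1]$ and step sizes in $[0,K^p/3]$.

### 4.2 Quadratics with a worst-case certificate

On quadratics, the training loss is a convex quadratic function of the residual polynomial, and orthogonal polynomials give the optimal method [9]. We show that adding a worst-case requirement can make even this case hard.

Consider gradient descent with the loss $\|x^K-x^\star\|^2$. Call a schedule *safe* if $\|x^K-x^\star\|\le\|x^0-x^\star\|$ for every $1$-smooth convex function, initial point, and minimizer. Quadratics of vanishing curvature show that no schedule guarantees a factor below one. The safe schedules are thus exactly the worst-case optimal ones for this loss.

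**Theorem 5.** Given $K$ and one $1$-smooth, positive definite, diagonal quadratic instance, it is NP-hard to decide whether some safe $K$-step schedule has zero training loss.

On our instances, each requirement alone is met by an obvious schedule. The reduction is from PARTITION, so this is weak NP-hardness, and we claim no inverse-polynomial gap.

## 5 Conclusion

For smooth convex minimization, $LR^2/K^2$ is the asymptotically exact limit of what polynomial-time learning can promise, unless P = NP. This remains true when the training distribution is a known point mass and a short exact schedule exists. With full memory and a polynomially large box, a Wasserstein objective does not change the limit.

These are worst-case statements about training, and they do not contradict its success on natural data. They show that a general guarantee of efficient training needs assumptions beyond smoothness, convexity, and the existence of a good robust schedule. We do not treat ISTA on LASSO or primal-dual methods on linear programs. We also leave open whether Theorem 4 holds without offsets or without the coefficient bound.

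## A Related works

### A.1 Worst-case design

OGM solves the worst-case design problem for smooth convex functions [3, 4], and it is the unique fixed-step solution [10]. Other design problems have been attacked by branch-and-bound [11]. The chain in Lemma 2 is a rational, asymptotically tight variant of Drori's hard function [4]. The potential in Lemma 6 is of the kind used in [12, 13]. The order of long steps is known to govern stability even on quadratics [14].

### A.2 Learning to optimize

Gupta and Roughgarden [15] bound the sample complexity of learning a constant step size under a progress assumption. Pedregosa and Scieur [9] solve the average-case design problem for quadratics. Worst-case certificates enter training directly in [16] and through an ambiguity set in [6]. We know of no earlier hardness result for learning the coefficients of a span method on convex instances.

### A.3 Computational hardness

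Hardness is classical for training neural networks [17] and for designing controllers with bounded gains [18]. Theorem 1 resembles Håstad's approximation resistance [19], with OGM in the role of the random assignment. Our reductions use two known ideas: the hardness of maximizing a norm over a polytope [20], and the exponentially long parametric paths of deformed cubes [21, 22]. The new step is to embed them in a smooth convex function so that they control which directions a span method can reach.

## B Proofs for Section 3

### B.1 The instance

Fix a rational $a>0$ with $32a^2\le\delta$. Choose a rational $\rho>0$ with $1-\delta/2\le K\rho^2\le1-\delta/4$, and set

$$\alpha_i=\frac{\rho}{i+2},\qquad \beta_i=\frac{\rho^2}{i+1},\qquad y^\star=(\beta_i/\alpha_i)_{i=0}^K .$$

Then $\|y^\star\|^2=\rho^2\sum_{i=1}^{K+1}(1+1/i)^2\le\rho^2(K+2\log(K+1)+5)$. We can therefore choose $K_0\ge9$ so that, for all $K\ge K_0$,

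$$\|y^\star\|^2\le1-\delta/8,\qquad \rho^2\le a^2,\qquad \beta_{K+1}\ge(1-\delta)/K^2 . \tag{4}$$

Let $n\ge3$ and write $x=(t,u,y)\in\mathbf R\times\mathbf R^n\times\mathbf R^{K+1}$. The construction takes three finite polyhedral convex functions:

- a positively homogeneous function $\gamma$ with $\|u\|_\infty\le\gamma(u)\le3\|u\|_\infty$;
- a function $N$, equal either to $\|u\|_1$ or to $s^Tu$ for a sign vector $s$;
- a *dial* $D$ with $D(t,u)\le0$ whenever $-1\le t\le0$ and $\|u\|_\infty\le5$.

Set $h(x)=+\infty$ unless $y\ge0$. For $y\ge0$, set

$$h(x)=\max\Big\{0,\ -at,\ \max_{0\le i\le K}(\beta_i-\alpha_iy_i),\ D(t,u),\ 2(n-1)\gamma(u),\ 2N(u)-\tfrac12 (y^\star)^Ty-1\Big\}.$$

We call the last four pieces the *chain*, the *dial*, the *lock*, and the *shortcut*. Let $h_0$ be the same function without the shortcut. Let $f$ and $f_0$ be the Moreau envelopes of $h$ and $h_0$, and put

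$$x^0=(-2a,0,0),\qquad x^\star=(0,0,y^\star).$$

By (3), to prove $\nabla f(x)=g$ it suffices to check two things at $p=x-g$. Its $y$-part must be nonnegative, and $g$ must be a subgradient of a piece that attains the maximum at $p$.

**Lemma 1.** The point $x^\star$ minimizes $f$, with $f^\star=0$ and $\|x^0-x^\star\|\le1$. Moreover, $\nabla f(x^0)=(-a,0,0)$.

*Proof.* We have $h\ge0$ and $h(x^\star)=0$. By (4), $4a^2+\|y^\star\|^2\le1$. At $p=(-a,0,0)$, the piece $-at$ equals $a^2$. The chain equals $\rho^2\le a^2$, and all other pieces are nonpositive. ∎

Without the shortcut, each gradient reveals at most one new coordinate of $y$.

**Lemma 2.** Every $K$-step span method on $f_0$, started at a point with $y=0$, has $f_0(x^K)\ge(1-\delta)/K^2$.

*Proof.* Let $0\le j\le K$ and suppose that $x$ has $y_i=0$ for all $i\ge j$. Let $p=x-\nabla f_0(x)$, with $y$-part $y^+$. Only the chain and the constraint depend on $y$. Hence (3) gives

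$$y_i^+=y_i+\lambda_i\alpha_i+\mu_i,\qquad 0\le\lambda_i\le1,\qquad \mu_i\ge0,\qquad \mu_iy_i^+=0,$$

where $\lambda_i>0$ only if $\beta_i-\alpha_iy^+_i=h_0(p)$.

For $i\ge j$, a positive $\mu_i$ would make $y_i^+$ positive, so $\mu_i=0$. It follows that

$$f_0(x)\ge h_0(p)\ge\beta_j-\alpha_j^2>\beta_{j+1}.$$

For $i>j$, we have $\beta_i-\alpha_iy_i^+\le\beta_{j+1}<h_0(p)$, so $\lambda_i=0$. Thus the gradient vanishes in all coordinates $y_i$ with $i>j$.

By induction, $x^k$ has $y_i=0$ for all $i\ge k$. Apply the displayed bound with $j=K$ and use (4). ∎

Call $s\in\{\pm1\}^n$ a *key* if $\gamma(s)=1$ and $N(u)=s^Tu$ on the orthant containing $s$.

**Lemma 3.** Let $s$ be a key and $\|e\|_\infty\le1/(10n)$. From $(0,4s+e,0)$, gradient steps on $f$ of sizes $2$ and $1$ reach $x^\star$.

*Proof.* Take $g=(0,2s,-y^\star/2)$, so that $p=(0,2s+e,y^\star/2)$. At $p$, the shortcut is at least $4n-\frac15-\frac14-1$. The lock is at most $2(n-1)(2+\frac3{10n})\le4n-3$, and all other pieces are at most $1$. So the shortcut attains the maximum, and $g$ is the gradient. The first step leads to $(0,e,y^\star)$.

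Now take $g=(0,e,0)$ and $p=x^\star$. The lock attains the maximum at $x^\star$. Since $\gamma\ge\|\cdot\|_\infty$, its subdifferential at $u=0$ contains the $\ell_1$-ball of radius $2(n-1)$, which contains $e$. The second step therefore leads to $x^\star$. ∎

### B.2 Two dials

A dial lets gradient descent write any sign vector into $u$. The first dial writes one bit every two steps.

**Lemma 4.** There is a dial of polynomial size with the following property. For every $s\in\{\pm1\}^n$, gradient descent on $f$ goes from $x^0$ to $(0,4s,0)$ with one step of size $2+96n^2/a$, followed by $2n$ steps in $(0,2]$.

*Proof.* Let $\eta=16n$, and let $e_1,\dots,e_n$ be the standard basis vectors. For $k=1,\dots,n$, put $w_{3k}=0$, $w_{3k-1}=e_k$, and $w_{3k-2}=-2e_k$. Define

$$D=\max_{1\le j\le3n}D_j,\qquad D_j(t,u)=j\eta t-\tfrac12j^2\eta^2-j\,w_j^Tu .$$

For $t\le0$ and $\|u\|_\infty\le5$, we have $D_j\le10j-128n^2j^2\le0$. So $D$ is a dial.

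We claim that

$$\nabla f(2j\eta,u,0)=j(\eta,-w_j,0)\qquad\text{if }1\le j\le3n\text{ and }\|u\|_\infty\le4. \tag{5}$$

Here $p=(j\eta,u^+,0)$, with $u^+=u+jw_j$ and $\|u^+\|_\infty\le10n$. For each $l$,

$$D_l(p)=128n^2\big(j^2-(j-l)^2\big)-l\,w_l^Tu^+,\qquad |l\,w_l^Tu^+|\le60n^2 .$$

Thus $D_j(p)\ge D_l(p)$ for all $l$, and $D_j(p)\ge68n^2$. The lock is at most $60n^2$, the shortcut is at most $20n^2$, and the remaining pieces are at most $1$. This proves (5).

By Lemma 1, the first step leads to $t=96n^2=2(3n)\eta$. By (5), for $0\le l<j$, a step of size $2(j-l)/j$ moves $t$ from $2j\eta$ to $2l\eta$ and adds $2(j-l)w_j$ to $u$.

For $k=n,\dots,1$, move from index $3k$ to index $3k-1$ if $s_k=1$, and to index $3k-2$ otherwise. Then move to index $3k-3$. These two steps add $4s_ke_k$ to $u$. ∎

The second dial encodes all the bits in one step size.

**Lemma 5.** There is a dial with a polynomial-size linear description and the following property. For every $s\in\{\pm1\}^n$, two positive gradient steps on $f$ go from $x^0$ to a point $(0,4s+e,0)$ with $\|e\|_\infty\le1/(10n)$.

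*Proof.* Let $\zeta=1/(100n)$, $c_j=(4/\zeta)^j$, and $\Lambda=c_{n+2}$. With the convention $v_0=0$, define

$$P=\{v\in\mathbf R^{n+1}\mid |v_j|\le1-\zeta v_{j-1},\ j=1,\dots,n+1\},$$

$$D(t,u)=\Lambda t-\tfrac12\Lambda^2+\max_{v\in P}\Big\{\sum_{j=1}^n(c_j-2u_j)v_j+(t-\Lambda)v_{n+1}\Big\}.$$

Linear programming duality gives a polynomial-size description of the epigraph of $D$. On $P$ we have $|v_j|\le2$. For $-1\le t\le0$ and $\|u\|_\infty\le5$, the inner maximum is therefore at most $4\Lambda\le\Lambda^2/2$. So $D$ is a dial.

*The vertex for $s$.* Put $s_{n+1}=1$, and define $\bar v\in P$ by $\bar v_j=s_j(1-\zeta\bar v_{j-1})$. Then $|\bar v_j-s_j|\le2\zeta$. Let $c_j'=c_j-4\bar v_j$, so that $|c'_j-c_j|\le8$. Define

$$r_1=0,\qquad r_{j+1}=s_{j+1}(c_j'-r_j)/\zeta,\qquad j=1,\dots,n.$$

Since $2(c_j+8)/\zeta\le c_{j+1}-8$, induction gives $|r_j|\le c_j-8\le c_j'$. Consequently $s_jr_j\ge0$ and $c_j'=r_j+\zeta|r_{j+1}|$. For every $v\in P$,

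$$\sum_{j=1}^nc_j'v_j+r_{n+1}v_{n+1}=\sum_{j=1}^{n+1}\big(r_jv_j+\zeta|r_j|v_{j-1}\big)\le\sum_{j=1}^{n+1}|r_j|,$$

with equality at $\bar v$.

*The gradient.* Write $\bar u=(\bar v_1,\dots,\bar v_n)$. The last display says that $\bar v$ attains the inner maximum at $p=(\Lambda+r_{n+1},2\bar u,0)$. At this point $D\ge\Lambda^2/2$, while every other piece is at most $24n$. Hence

$$\nabla f(T,0,0)=(\Lambda+\bar v_{n+1},-2\bar u,0),\qquad T=2\Lambda+r_{n+1}+\bar v_{n+1}.$$

*The steps.* The step $\tau_0=2+T/a$ leads from $x^0$ to $(T,0,0)$. The step $\tau_1=T/(\Lambda+\bar v_{n+1})$ then leads to $(0,2\tau_1\bar u,0)$. Both $r_{n+1}$ and $\bar v_{n+1}$ lie in $[0,\zeta\Lambda/4]$, so $|\tau_1-2|\le\zeta/4$. Therefore $\|2\tau_1\bar u-4s\|_\infty\le9\zeta\le1/(10n)$. ∎

### B.3 Proof of Theorem 1 and Corollary 1

Take a 3SAT formula on $n$ variables, with three distinct variables in each clause. Represent a clause $C$ by its signed incidence vector $q_C\in\{0,\pm1\}^n$, and set

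$$\gamma(u)=\max\Big\{\|u\|_\infty,\ \max_C(-q_C^Tu)\Big\},\qquad N(u)=\|u\|_1 .$$

With either dial, the resulting polyhedral instance is computable in polynomial time.

*Unsatisfiable formulas.* For any $u$, its sign vector, with ties broken arbitrarily, violates some clause $C$. Then $\sum_{j\in C}|u_j|=-q_C^Tu\le\gamma(u)$, and so $\|u\|_1\le(n-2)\gamma(u)$. On $y\ge0$, the shortcut thus lies below the lock. Hence $f=f_0$, and Lemma 2 shows that the instance is locked.

*Satisfiable formulas.* A satisfying assignment $s$ has $q_C^Ts\ge-1$ for all $C$, so it is a key. Lemmas 5 and 3 give four steps that reach $x^\star$. This proves (a).

For (b), use Lemma 4 and set $K=n^{\lceil5/\delta\rceil}$. We add unused variables to make $n$ large in terms of $\delta$. Lemmas 4 and 3 give $2n+3$ steps. The first has size $O_\delta(n^2)$ and the others lie in $(0,2]$. Since $K^\delta\ge n^5$, this proves (b).

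The last claim of Remark 1 follows because the iterate $x^1$ has $y=0$ and $\|x^1-x^\star\|^2=O(n^4)$.

*The search problem.* Run the learner for its polynomial time bound. If it returns a parameter, evaluate its loss to accuracy $\delta/(3K^2)$. This takes polynomial time: $\nabla f$ is $1$-Lipschitz, so each step amplifies rounding errors by at most $1+K\max|\theta_i^k|$, and polynomially many bits suffice. The result separates satisfiable from unsatisfiable formulas. ∎

### B.4 Proof of Theorem 2

All coefficients of OGM lie in $[0,3]$. Indeed, for a nondecreasing sequence $t_k\ge1$, they are given by [3]

$$\theta^k_k=1+\frac{2t_k-1}{t_{k+1}},\qquad \theta^k_i=\frac{t_k-1}{t_{k+1}}\big(\theta_i^{k-1}-\mathbf 1_{\{i=k-1\}}\big)\quad(i<k).$$

Let $m=2n+3$. Define $\theta$ by the following three phases.

1. Take the $m$ steps $\tau_0,\dots,\tau_{m-1}$ from Theorem 1(b).
2. Run OGM from $x^m$ for $K-m-2\ge K/2$ steps.
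3. Set $x^{K-1}=x^{K-2}+Bg^{K-2}$ and $x^K=x^{K-1}-Bg^{K-2}=x^{K-2}$.

Then $\theta\in\Theta_B$. On the training instance, all iterates from $x^m$ onward equal $x^\star$, so $\mathcal R(\theta)=0$.

Now consider any instance, with lift $Z=(G,F)$. By (1) and scaling,

$$F_K\le4\|x^m-x^\star\|^2/K^2. \tag{6}$$

*The worst case.* By cocoercivity, a gradient step of size $\tau>0$ multiplies the distance to $x^\star$ by at most $\max\{1,\tau-1\}$. Hence $\mathcal W(\theta)\le4\tau_0^2/K^2\le K^{\delta-2}$.

*The first robust bound.* Let $c=(1,-\tau_0,\dots,-\tau_{m-1},0,\dots,0)$. Then $\|x^m-x^\star\|^2=c^TGc$, while $c^T\widehat Gc=0$. Therefore

$$\|x^m-x^\star\|^2\le\|c\|^2\|Z-\widehat Z\| .$$

Since $4\|c\|^2=O_\delta(n^4)\le K^\delta$, inequality (6) gives $F_K\le K^{\delta-2}\|Z-\widehat Z\|$.

*The second robust bound.* The vector $x^{K-2}-x^\star$ combines fewer than $K$ of the vectors defining $G$, with coefficients of size at most $3K$. The same argument gives

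$$\|x^{K-2}-x^\star\|^2\le9K^3\|Z-\widehat Z\|\le K^4\|Z-\widehat Z\| .$$

Convexity gives $F_{K-1}\ge B\|g^{K-2}\|^2$, while $\widehat F_{K-1}=0$. Hence $\|g^{K-2}\|^2\le\|Z-\widehat Z\|/B$, and

$$F_K=F_{K-2}\le\|g^{K-2}\|\,\|x^{K-2}-x^\star\|\le\frac{K^2}{\sqrt B}\|Z-\widehat Z\| .$$

Taking expectations in (2) proves both robust bounds. For $B=K^{2r+5}$ and $K\ge\varepsilon^2$, the second is at most $K^{-r}$. On a locked instance, every parameter has $\mathcal R_\varepsilon\ge\mathcal R\ge(1-\delta)/K^2$. ∎

### B.5 Proof of Theorem 3

Take $n=\lfloor(K-3)/2\rfloor$, the dial of Lemma 4, and $\gamma=\|\cdot\|_\infty$. For each sign vector $s$, let $f_s$ be the instance with $N(u)=s^Tu$. Then $s$ is a key, so Lemmas 4 and 3 prove the first claim. The function $f_0$ is the same for all $s$.

Say that $x$ *exposes* $s$ if the shortcut for $s$ is at least $h_0(p)$ at $p=x-\nabla f_0(x)$. Comparing with the lock, the $u$-part of $p$ then satisfies $s^Tu>(n-1)\|u\|_\infty$. This forces $s_ju_j>0$ for every $j$. Each point therefore exposes at most one $s$.

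If $x$ does not expose $s$, then by continuity neither do nearby points. At such points, adding the shortcut leaves the value at the proximal point unchanged and lowers no other value. Hence $f_s=f_0$ near $x$.

Fix the learner's randomness. Run it against $f_0$, and run the method it returns on $f_0$. The $Q$ queries and the $K$ gradient evaluations expose at most $Q+K$ sign vectors. For every other $s$, both runs are identical on $f_s$, and Lemma 2 gives

$$f_s(x^K)\ge f_0(x^K)\ge(1-\delta)/K^2 .$$

The success probability is thus at most $(Q+K)2^{-n}\le4(Q+K)2^{-K/2}$. ∎

## C Proofs for Section 4

The notation in each subsection is local to it.

### C.1 Proof of Theorem 4

We use the following consequence of [23, 24]. There are constants $\Delta$ and $\kappa>0$ such that, given $k$ and a graph of maximum degree at most $\Delta$, it is NP-hard to distinguish vertex cover number at most $k$ from vertex cover number at least $(1+\kappa)k$.

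Let the graph have vertices $1,\dots,n$ and $m$ edges. We may assume that it has no isolated vertices, that $k\le n$, and that $m\le\Delta k$. Set $K=\lfloor(1+\kappa/2)k\rfloor$, so that $n,m=O(K)$. All estimates below hold once $K$ exceeds a constant. Smaller cases can be solved directly.

**The instance.** Put $r=p+8$ and

$$M=10r\lceil\log_2K\rceil,\qquad \alpha=K^{-r},\qquad \beta=K^{6-2r},\qquad W=K^{2r-2},\qquad \Omega=K^{3r},$$

$$T_j=2Mj/\alpha,\qquad \Lambda=4T_n,\qquad Y=2M(K+1),\qquad v=(1,2,\dots,K+1).$$

Note that $e^{-M}\le K^{-10r}$.

The variables are a scalar $t$ and a vector $y^E\in\mathbf R^{K+1}$ for each edge $E$. We write $z_E=\beta v^Ty^E$ and treat $y^E_0=Y$ as a constant. Let $\psi(s)=\phi(s)+\phi(-s)-2\log2$. Then $\psi'(s)=\tanh(s/2)$ and $\psi(s)\le s^2/4$, while $\psi(s)\ge s^2/5$ for $|s|\le1$. Define

$$
\begin{aligned}
f={}&2\Lambda^2\psi(t/\Lambda)+\sum_E\sum_{i=1}^{K+1}\Big[\phi(y^E_{i-1}-y^E_i-M)+\psi(y_i^E/\Omega)\Big]\\
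&+W\sum_E\sum_{j\in E}\Big[\phi\big(\alpha(t-T_j)+2-z_E\big)+\phi\big(\alpha(t-T_j)-2+z_E\big)\Big].
\end{aligned}
$$

We call the $\phi$-terms in the first line *links* and the brackets in the second line *gates*. All weights are polynomially bounded integers. After repeating rows, $f$ is therefore a logistic instance of polynomial size, up to an additive constant. Start at $t=1$, $y=0$.

The first term and the links are each $1$-smooth and involve different variables. The remaining terms have smoothness constant at most $\Omega^{-2}+mW(\alpha^2+\beta^2\|v\|^2)\le1$. So $L=2$ is valid.

**The distance bound.** The function $f$ is coercive and all its terms are nonnegative. Evaluating it at $t=0$ and $y_i^E=Y$ gives

$$f^\star\le m(K+1)\Big(e^{-M}+\frac{Y^2}{4\Omega^2}\Big)+4mWe^{3-2M}\le\frac{m(K+1)Y^2}{\Omega^2}<\frac15 .$$

The lower bound on $\psi$ then gives $|t^\star|\le1$ and $\|y^\star\|^2\le5m(K+1)Y^2$. We can thus take $R^2=O(mM^2K^3)$.

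**Bounds on every run.** Let $\sigma=\phi'$ and $\xi_j=\alpha(t-T_j)$. The gradient of gate $(E,j)$ with respect to $y^E$ is

$$-K^4\,b_{Ej}\,v,\qquad b_{Ej}=\sigma(\xi_j+2-z_E)-\sigma(\xi_j-2+z_E).$$

The links contribute at most $1$ to each $y$-entry of the gradient, and the $\psi$-terms at most $1/\Omega$. Every $y$-entry of $\nabla f$ is therefore at most $K^6$ in absolute value, at every point. For $\theta\in\Theta_{K^p}$, all iterates consequently satisfy

$$|y_i^E|\le K^{p+8}=K^r,\qquad |z_E|\le K^{8-r}\le1. \tag{7}$$

When $|z_E|\le1$, we have

$$0<b_{Ej}\le e^{3-|\xi_j|},\qquad\text{and}\qquad b_{Ej}\ge2/5\ \text{ if }\xi_j=0. \tag{8}$$

**No small cover.** Fix $\theta\in\Theta_{K^p}$. Call a vertex $j$ *visited* if $|\xi_j|<M$ at one of $x^0,\dots,x^{K-1}$. Each iterate visits at most one vertex. At least $(1+\kappa)k-K\ge\kappa m/(2\Delta)$ edges therefore have no visited endpoint, since otherwise a smaller cover would exist. Fix such an edge $E$.

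We claim that $|y_i^E|\le1$ at $x^l$ whenever $i>l$. This holds for $l=0$. Suppose that it holds before step $l$, and let $i>l$. At each earlier iterate, the links containing $y_i^E$ have argument at most $2-M$. Together with (8), this gives

$$\Big|\frac{\partial f}{\partial y_i^E}\Big|\le e^{2-M}+\frac1\Omega+2K^4(K+1)e^{3-M}\le\frac3\Omega .$$

Hence $|y_i^E|\le3K^{p+2}/\Omega\le1$ at $x^l$, which proves the claim.

Since $\phi(s)\ge s$, the links of $E$ at $x^K$ sum to at least

$$Y-y^E_{K+1}-M(K+1)\ge MK .$$

The loss is thus at least $\kappa mMK/(2\Delta)-1$. Because $R^2=O(mM^2K^3)$ and $M=O(\log K)$, this is at least $cLR^2/(K^2\log K)$.

**A cover of size at most $k$.** We choose the steps one at a time in $[0,6]$, so (7) holds throughout.

For $1\le|t|\le\Lambda$, the derivative $2\Lambda\tanh(t/(2\Lambda))$ of the first term has the sign of $t$ and magnitude at least $0.9|t|$. The gates add a nonnegative amount, which is at most $0.1$ when $t\le0$. Together with $2$-smoothness, this gives

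$$\operatorname{sign}(t)\,\partial_tf\ge|t|/2\quad(1\le|t|\le\Lambda),\qquad \partial_tf\le3t\quad(t\ge1).$$

A step of size at most $6$ therefore sends $t$ to $-2t$. After $O(\log K)$ such steps, $t$ lies in $(T_n,4T_n]$.

Next move $t$ through the points $T_j$ of the cover, in decreasing order, and finally to $0$. These steps have size at most $2$, and each step leaving a point $T_j$ has size at least $1/(3n)$. The total number of steps is at most $k+O(\log K)\le K$. Set the remaining steps to zero.

By (8), the gates only ever add positive multiples of $v$ to $y^E$. Every edge has an endpoint in the cover, so at the end

$$y^E=\pi_Ev+d_E,\qquad \pi_E\ge\frac{2K^4}{15n}\ge K^2,\qquad \|d_E\|_\infty\le12K .$$

It follows that $y_{i-1}^E\le y_i^E$ for all $i\ge1$, so every link is at most $e^{-M}$. Using (7) and $t=0$, we obtain

$$f(x^K)-f^\star\le m(K+1)\Big(e^{-M}+\frac{K^{2r}}{4\Omega^2}\Big)+4mWe^{3-2M}\le K^{-p}. \qquad ∎$$

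### C.2 Proof of Theorem 5

We first show that a block of short steps makes one long step safe.

**Lemma 6.** A block of steps in $(0,\sqrt2]$ with sum $S$, followed by one step $H\in[2,S+2]$, is safe.

*Proof.* Assume $x^\star=0$ and $f^\star=0$. At an iterate $x$ with gradient $g$, put $\tilde f=f(x)-\frac12\|g\|^2\ge0$. Let $s$ be the sum of the steps taken so far, and define

$$\Phi=\|x\|^2+2s\tilde f+s(s+2)\|g\|^2 .$$

Take a step $\tau$, mark the new quantities with primes, and let $d=g-g'$. The smooth convex interpolation inequalities [2] give

$$g^Tx\ge\tilde f+\|g\|^2,\qquad \tilde f-\tilde f'\ge(\tau-1)g^Tg'+\|g'\|^2,\qquad \tau g^Td\ge\|d\|^2 .$$

With $s'=s+\tau$, these imply

$$
\begin{aligned}
\Phi'-\Phi&\le\big(\tau^2-2\tau-s(s+2)\big)\|g\|^2-2s'(\tau-1)g^Tg'+s'^2\|g'\|^2\\
&=-2s'(s+1)g^Td+s'^2\|d\|^2\\
&\le s'\big(s'-2(s+1)/\tau\big)\|d\|^2 .
\end{aligned}
$$

This is nonpositive, because $\tau s+\tau^2\le2s+2$. At the end of the block we therefore have $\Phi\le\|x^0\|^2$. Finally,

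$$\|x-Hg\|^2\le\|x\|^2+H(H-2)\|g\|^2\le\Phi . \qquad ∎$$

*Proof of Theorem 5.* Take a PARTITION instance of positive integers $c_1,\dots,c_n$ with sum $C$. Form the $2n$ distinct integers

$$(C+1)3^i\quad\text{and}\quad(C+1)3^i+c_i,\qquad i=1,\dots,n .$$

By uniqueness of base-three expansions, a subset with half of their total contains exactly one integer from each pair. Such a subset exists if and only if the PARTITION instance is solvable.

Let $\Lambda$ be three times their total. Turn each integer $w$ into a *short step* $1+w/\Lambda\in(1,4/3]$. The short steps sum to $S=2n+1/3$. Some subset of them sums to $S/2$ exactly when the instance is solvable. Otherwise, every subset sum differs from $S/2$ by at least $1/(2\Lambda)$. Add the two *long steps*

$$H_1=S/2+2,\qquad H_2=H_1-\frac1{8\Lambda^2(1+S/2)} .$$

Let $K=2n+2$, and list these $K$ distinct steps as $q_1,\dots,q_K$. The training instance is

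$$f(x)=\sum_{j=1}^K\frac{x_j^2}{2q_j},\qquad x^0=\mathbf 1/K .$$

A schedule has zero loss exactly when $\prod_k(1-\tau_k/q_j)=0$ for all $j$. This holds exactly when it is a permutation of $q_1,\dots,q_K$.

*Solvable instances.* Use one half of the short steps, then $H_1$, then the other half, then $H_2$. By Lemma 6, applied twice, this schedule is safe.

*Unsolvable instances.* Consider any permutation. Let $H$ and $H'$ be its long steps, in order. Let $S_1$, $S_2$, and $S_3$ be the sums of the short steps before, between, and after them. Then

$$(1+S_2)(1+S_1+S_3)\le(1+S/2)^2-\frac1{4\Lambda^2}<(H-1)(H'-1). \tag{9}$$

Put

$$b_1=\frac1{1+S_1},\qquad b_2=\frac{(H-1)b_1}{1+S_2},$$

and take the $1$-smooth convex function on $\mathbf R$ with derivative $\min\{b_1,\max\{x,-b_2\}\}$. Its minimizer is $0$.

From $x^0=1$, the first block ends at $b_1$, and the step $H$ leads to $-(H-1)b_1$. The second block ends at $-b_2$, and the step $H'$ leads to $(H'-1)b_2$. The last block decreases the iterate by at most $S_3b_1$. By (9),

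$$x^K\ge\frac1{1+S_1}\Big(\frac{(H-1)(H'-1)}{1+S_2}-S_3\Big)>1 .$$

Hence no zero-loss schedule is safe. ∎
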